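# Multisample U-statistics Beyond the Breakdown Point: a List-Decoding Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-based estimators of a multisample U-statistic are reliable when the outlier proportions of the samples lie in certain regions. We ask what can be achieved outside these regions by a short list of candidates, one of which must be within a constant multiple of the kernel's standard deviation $\sigma$ from the target. For two samples with inlier proportions $1/a$ and $1/b$, the shortest possible list has exactly $\min(\lfloor a\lfloor b\rfloor\rfloor,\lfloor b\lfloor a\rfloor\rfloor)$ elements. With 60% of outliers this is five, although two suffice for either sample alone. A Quantiles-of-Quantiles estimator attains this size, and its error diverges at the optimal rate near every threshold. For more samples, the optimal size is that of a zero-error code, and its growth rate is a supremum of Shannon capacities. Finally, suppose that many samples are lightly contaminated, so that only a fraction $1/V$ of the tuples is clean. An error of $4\sigma$ then takes of the order of $V^{1/3}$ candidates if $\sigma$ is known, and of the order of $V$ if it is not.

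## 1. Introduction

Many criteria in statistics and machine learning are averages over tuples of observations taken from several sources. These sources are seldom equally reliable, and one corrupted observation spoils every tuple in which it appears. We consider $p$ samples, with outlier proportions $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)\in[0,1)^p$, and write $\lambda_j=1-\varepsilon_j$.

**Assumption 1.** Sample $j$ has size $n_j$ and contains $\ell_j=\lceil\lambda_jn_j\rceil$ inliers with law $P_j$. All inliers are independent. The other observations, and the order of each sample, are arbitrary and may depend on the inliers.

**Assumption 2.** The real-valued kernel $H$ takes $d_j\ge1$ arguments from sample $j$, and is symmetric in them. Evaluated at independent inliers, it has mean $\theta$ and variance at most $\sigma^2$.

All degrees $d_j$ equal 1 unless stated otherwise. For two samples $X$ and $Y$, Laforgue, Staerman and Clémençon (2021, Section 2.3) chart the outlier proportions that Median-of-Means methods accept. They find three nested regions:

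- $\varepsilon_X+\varepsilon_Y<1/2$, for the median over diagonal blocks;
- $\varepsilon_X+\varepsilon_Y-\varepsilon_X\varepsilon_Y<1/2$, for the median over all pairs of blocks;
- $\max(\varepsilon_X,\varepsilon_Y)<1/2$, for additive kernels, where each sample can be treated separately.

This article completes their chart. Once half of a sample is corrupted, no single number can be trusted, but a list can. How long must it be?

For one sample with inlier proportion $1/a$, the answer is $\lfloor a\rfloor$. For two samples, the additive case suggests $\lfloor a\rfloor\lfloor b\rfloor$, while counting clean pairs suggests $\lfloor ab\rfloor$. Neither is right in general.

**Definition 1.** An *$L$-list estimator* returns a set $\hat{\mathcal L}$ of at most $L$ real numbers. It may be randomized and may depend on $H$ and $\boldsymbol\varepsilon$. Let $\mathcal E_L$ be the infimum of the constants $C$ such that, for every kernel and every $\sigma>0$, some $L$-list estimator satisfies
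$$\sup\ \mathbb P\big\{\mathrm{dist}(\theta,\hat{\mathcal L})>C\sigma\big\}\to0\qquad\text{as }\min_jn_j\to\infty .$$
The supremum is over all laws and outliers allowed by Assumptions 1 and 2. Let $\mathcal E_L^{\rm ad}\ge\mathcal E_L$ be the same quantity for estimators that do not depend on $\sigma$. The *optimal list size* is $L^*=\min\{L:\mathcal E_L<\infty\}$.

Section 2 solves the two-sample problem. Section 3 characterizes $L^*$ for any number of samples, and gives the trade-off between list size and error under light contamination. Proofs are in the Appendix.

**Related Works.** Robust estimators of U-statistics that return one value are studied by Joly and Lugosi (2016), Minsker and Wei (2020), Laforgue et al. (2021) and Hieu and Ledent (2026). Nesting medians to reach breakdown point $1/2$ is due to Siegel (1982). Our estimator reduces to his for $L=1$, and its merging of quantile summaries recalls Munro and Paterson (1980).

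List-decodable learning originates in Balcan et al. (2008) and Charikar et al. (2017). Bounding a list by packing plausible parameters is the approach of Diakonikolas et al. (2018), and Chen et al. (2025) trade list size for accuracy. These works concern a single sample. The generic bound they suggest for the array of kernel values is of the order of $V=\prod_j\lambda_j^{-1}$ candidates. We know of no earlier treatment of several samples.

The integer in Theorem 1 is known in graph theory as the independence number of a product of two circular graphs (Hales, 1973; Badalyan and Markosyan, 2013). The cyclic packings we use are of the type found there and in de Boer et al. (2024), and go back to Shannon (1956). Their statistical role, and the near-packings that give the error rates, appear to be new. Related graph coverings are studied by Gujgiczer et al. (2026).

## 2. List Estimation of Two-Sample U-statistics

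The samples are $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, and we set $a=1/\lambda_X$ and $b=1/\lambda_Y$.

### 2.1 Concentration Bounds for Quantiles-of-Quantiles

Given numbers $z_{(1)}\le\dots\le z_{(M)}$, let $Q_k(z)$ consist of the $k$ values $z_{(\lceil iM/(k+1)\rceil)}$, $1\le i\le k$, counted with multiplicity. It extends the defining property of the median.

**Lemma 1.** *An interval that contains more than $M/(k+1)$ of the numbers $z_i$ contains an element of $Q_k(z)$.*

The *Quantiles-of-Quantiles* (QoQ) estimator is computed in two steps.

1. Apply $Q_k$ to each of the $n$ rows of the array $\big(H(X_i,Y_j)\big)$.
2. Pool the $nk$ resulting values and apply $Q_L$.

The integer $k\le L$, and the sample that indexes the rows, are chosen to attain
$$\kappa_L=\max_{1\le k\le L}\max\left\{\Big(1-\frac{ak}{L+1}\Big)_+\Big(1-\frac b{k+1}\Big)_+,\ \Big(1-\frac{bk}{L+1}\Big)_+\Big(1-\frac a{k+1}\Big)_+\right\}.$$

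**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $\kappa_L>0$. Set $\ell=\min(\ell_X,\ell_Y)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{dist}\big(\theta,\hat{\mathcal L}_{\rm QoQ}\big)\le\sigma\sqrt{e/\kappa_L}\ \exp\Big(\frac{\log(1/\delta)}{2\kappa_L\ell}\Big).$$
*If $\kappa_L\ell\ge1$, the expected distance is at most $2\sigma\sqrt{e/\kappa_L}$.*

The proof is in Appendix A.2. The estimator only sorts, and it uses neither $\sigma$ nor $\delta$. Upper bounds on the outlier proportions are enough, since surplus inliers may be counted as outliers.

### 2.2 The Optimal List Size

**Theorem 1.** *For all $\varepsilon_X,\varepsilon_Y\in[0,1)$ and $L\ge1$, with the convention $1/0=\infty$,*
$$\frac1{4(L+1)^3\sqrt{\kappa_L}}-1\ \le\ \mathcal E_L\ \le\ \mathcal E^{\rm ad}_L\ \le\ \frac1{\sqrt{\kappa_L}} .$$
*In particular,*
$$L^*=\min\big(\lfloor a\lfloor b\rfloor\rfloor,\ \lfloor b\lfloor a\rfloor\rfloor\big).\tag{1}$$

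The proof is in Appendix A.3. Its starting point is visible at $\varepsilon_X=\varepsilon_Y=3/5$. Suppose that each sample splits evenly into five types, on which the kernel takes the values
$$\begin{pmatrix}1&0&2&2&1\\3&3&2&2&0\\3&3&0&4&4\\0&5&5&4&4\\1&5&5&0&1\end{pmatrix}.$$
Each of $1,\dots,5$ fills a $2\times2$ submatrix. Each is therefore a possible value of $\theta$, with zero variance and 40% of inliers in both samples.

**Comparison with simpler lists.** By Lemma 1, applying $Q_L$ to the whole array works for $L=\lfloor ab\rfloor$. For an additive kernel, applying it to each sample gives $\lfloor a\rfloor\lfloor b\rfloor$ candidates. The optimum lies in between.

| $\varepsilon_X=\varepsilon_Y$ | 0.45 | 0.50 | 0.60 | 0.65 | 0.70 | 0.74 |
|---|---|---|---|---|---|---|
| Additive kernels | 1 | 4 | 4 | 4 | 9 | 9 |
| **Optimal size $L^*$** | **1** | **4** | **5** | **5** | **10** | **11** |
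| Whole array | 3 | 4 | 6 | 8 | 11 | 14 |

**Behavior near a threshold.** For fixed $L$, Theorem 1 gives the exact order at which the error diverges, along any path to the boundary of the admissible region. The exponent varies. For equal proportions $\varepsilon$, we get $\mathcal E_4\asymp(3/5-\varepsilon)^{-1/2}$ as $\varepsilon\uparrow3/5$, but $\mathcal E_5\asymp(2/3-\varepsilon)^{-1}$ as $\varepsilon\uparrow2/3$.

**Scope of the lower bound.** The outliers it uses are independent of the inliers. Its kernels are finite matrices, so the bound also holds for $H(x,y)=\langle x,y\rangle$ in a dimension depending only on $L$.

## 3. List Estimation of Multisample U-statistics

A *box* is a product of index sets $S_j\subset\{1,\dots,n_j\}$ with $|S_j|=\ell_j$. Its *entries* are the values of $H$ at the tuples drawn from these sets. The inliers form an unknown box.

### 3.1 List Size and Zero-Error Capacity

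**Definition 2.** A *code of size $N$* is a family of independent random subsets $R_1,\dots,R_p$ of $[N]=\{1,\dots,N\}$ such that $\mathbb P\{v\in R_j\}\ge\lambda_j$ for every label $v$ and every $j$. With $R=\bigcap_jR_j$, its *confusion* is
$$q=\max_v\ \mathbb P\{|R|\ge2\mid v\in R\}.$$
Let $\nu$ be the largest size of a code with zero confusion.

One may read $R_j$ as the set of hypotheses under which an observation of sample $j$ is an inlier. Zero confusion gives $1\ge\mathbb E|R|\ge N/V$, so $\nu\le V$.

For a graph $G$, write $\alpha(G^{\boxtimes p})$ for the independence number of its $p$-th strong power, and $\Theta(G)=\sup_p\alpha(G^{\boxtimes p})^{1/p}$ for its Shannon capacity. Its fractional clique cover number $\bar\chi_f(G)$ is the least $x$ such that some random clique contains each vertex with probability at least $1/x$.

**Theorem 2.** *For any number of samples and any degrees, $\mathcal E_L=\infty$ if $L<\nu$, and $\mathcal E^{\rm ad}_L<\infty$ if $L\ge\nu$. Hence $L^*=\nu$.*

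*If $\lambda_j=1/x$ for all $j$, this number equals*
$$\nu_p=\max\{\alpha(G^{\boxtimes p}):\bar\chi_f(G)\le x\},$$
*and $\nu_p^{1/p}$ converges to $\Gamma(x)=\sup\{\Theta(G):\bar\chi_f(G)\le x\}$.*

The proof is in Appendix A.4. The degrees play no role, so (1) holds for two-sample kernels of any degrees.

**Interactions have an exponential cost.** Additive kernels need only $\lfloor x\rfloor^p$ candidates. In contrast, $\lfloor x\rfloor<\Gamma(x)\le x$ for every non-integer $x>2$. Indeed, the complement of the cycle of length $2r+1$ has $\bar\chi_f=2+1/r$ and $\Theta>2$ (Bohman and Holzman, 2003). Each added isolated vertex raises $\bar\chi_f$ by 1 and $\Theta$ by at least 1 (Shannon, 1956).

Moreover, $x-\Gamma(x)\to0$ as $x\to\infty$. This follows from Theorem 1.2 of Buys et al. (2025), which gives $\Theta=x-o(1)$ for circular graphs with $\bar\chi_f=x$, for rational $x$.

**Formula (1) does not simply iterate.** One always has $\nu_p\le\lfloor x\nu_{p-1}\rfloor$. For $x=7/2$ this gives $\nu_3\le35$, which is attained by an independent set of Mathew et al. (2013) in the cube of the triangular graph $T_7$. For $x=9/4$ it gives $\nu_3\le9$, whereas $\nu_3=8$ (Remark 1).

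### 3.2 Error Bounds for Many Lightly Contaminated Samples

Suppose now that every $\varepsilon_j<1/2$. Laforgue et al. (2021) require $\|\boldsymbol\varepsilon\|_1<1/2$ for general $p$-sample kernels. We allow $\|\boldsymbol\varepsilon\|_1$ to be large, so that almost every tuple may be corrupted. Set
$$V=\prod_{j=1}^p\frac1{1-\varepsilon_j},\qquad\Lambda=\prod_{j=1}^p\frac{1-\varepsilon_j}{1-2\varepsilon_j}=V\prod_{j=1}^p\Big(1+\frac{\varepsilon_j^2}{1-2\varepsilon_j}\Big).$$

**Theorem 3.** *If $\|\boldsymbol\varepsilon\|_\infty<1/2$, then $\mathcal E_1=\mathcal E_1^{\rm ad}=\sqrt{\Lambda-1}$. For every $L\ge1$,*
$$\tfrac12\sqrt{V/L^3}-1\ \le\ \mathcal E_L\ \le\ \max\big(4,\ 32\sqrt{\Lambda/L^3}\big),\tag{2}$$
$$\sqrt{V/L}-1\ \le\ \mathcal E^{\rm ad}_L\ \le\ \max\big(\sqrt2,\ 4\sqrt{\Lambda/L}\big).\tag{3}$$
*The same holds for arbitrary degrees if the $j$-th factors of $V$ and $\Lambda$ are raised to the power $d_j$.*

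The proof is in Appendix A.5. For $L=1$, an iterated trimmed mean attains the exact constant. For longer lists, the main tool is the following relative of Harris's (1960) inequality. Let $\mathrm{vol}$ be the uniform probability measure on tuples of indices, and let $\beta$ be the volume of a box.

**Lemma 2.** *If $\|\boldsymbol\varepsilon\|_\infty<1/2$ and $A,A'$ are unions of boxes, then*
$$\mathrm{vol}(A\cap A')\ge\frac{\mathrm{vol}(A)\,\mathrm{vol}(A')}{\beta\Lambda}.$$

**A cube-root law.** If $\|\boldsymbol\varepsilon\|_\infty\le1/4$ and $\|\boldsymbol\varepsilon\|_2\le1$, then $\Lambda\le e^2V$, while $V$ can be as large as $e^{\sqrt p}$. In this regime, with universal constants,
$$1+\mathcal E_L\asymp1+\sqrt{V/L^3},\qquad1+\mathcal E_L^{\rm ad}\asymp1+\sqrt{V/L}.$$
Spreading $L$ points around the best single estimate divides its error by $L$. The optimal list divides it by $L^{3/2}$. For any $\boldsymbol\varepsilon$ allowed by the theorem, an error of $4\sigma$ needs at least $(V/100)^{1/3}$ candidates, and $\lceil4\Lambda^{1/3}\rceil$ suffice.

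The exponent can be read from the lower bound. A tuple that is clean under one of $L$ equally spaced hypotheses is clean under another with probability about $L/V$. That other hypothesis is typically $L$ spacings away, which contributes $L^3/V$ squared spacings to the variance. A similar balance occurs in analog modulation (Wyner and Ziv, 1969). Lemma 2 shows that the adversary cannot substantially improve on it.

**Unknown $\sigma$.** For $L=1$, not knowing the variance costs nothing. For an error of $4\sigma$, it raises the required number of candidates to at least $V/25$, because competing hypotheses may then live on different scales.

## 4. Conclusion

Beyond breakdown, the samples of a U-statistic cannot in general be treated one at a time. For two samples, the list size has a closed form and is attained by sorting. In general it is the size of a zero-error code, and under light contamination the trade-off with the error follows two different power laws, according to whether the variance is known.

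We have not determined $\Gamma(x)$ for non-integer $x>2$, removed the factor $(L+1)^3$ in Theorem 1, or closed the gap between $V$ and $\Lambda$ for large $\|\boldsymbol\varepsilon\|_2$. The list estimators of Section 3 enumerate boxes and are not computationally efficient.

## A. Technical Proofs

Throughout, $N=L+1$.

### A.1 Preliminary Lemmas

These lemmas hold for arbitrary degrees. Let $\ell=\min_j\lfloor\ell_j/d_j\rfloor$, and let $\hat q(r)$ be the fraction of entries of the inlier box that lie outside $[\theta-r,\theta+r]$.

**Lemma 3.** *For $r,t>0$ and $\tau\in(0,1]$,*
$$\mathbb P\{\hat q(r)\ge\tau\}\le\Big(\frac{e\sigma^2}{\tau r^2}\Big)^{\tau\ell},\qquad\mathbb P\Big\{\hat q(r)\ge\frac{\sigma^2}{r^2}+t\Big\}\le e^{-2\ell t^2}.$$

*Proof.* A U-statistic of the inliers is an average of empirical means of $\ell$ independent copies of its kernel (Hoeffding, 1963, Section 5). By Jensen's inequality, its variance and moment generating function are at most those of one such mean. Here the kernel is an indicator with mean at most $\sigma^2/r^2$, so the usual Chernoff bounds for the binomial law apply. ∎

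For $\tau\in(0,1)$, call a compact interval *$\tau$-supported* if some box has less than a fraction $\tau$ of its entries outside it.

**Lemma 4.** *Suppose that, for all large sample sizes, no dataset has $N$ pairwise disjoint $\tau$-supported intervals. Then $\mathcal E_L^{\rm ad}\le\tau^{-1/2}$.*

*Proof.* Every supported interval contains a supported interval whose endpoints are observed values of $H$. Among these finitely many intervals, select one with the smallest right endpoint. Add this endpoint to the list, discard all intervals that contain it, and repeat.

The selected intervals are disjoint, so the list has at most $L$ points. It meets every supported interval and does not depend on $\sigma$. For $C>\tau^{-1/2}$, Lemma 3 shows that $[\theta-C\sigma,\theta+C\sigma]$ is supported with probability tending to 1, uniformly. ∎

**Lemma 5.** *If some code of size $N$ has confusion $q$, then*
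$$\mathcal E_L\ge\frac1{2L\sqrt q}-1,\qquad\mathcal E^{\rm ad}_L\ge\frac1{\sqrt q}-1 .$$

*Proof.* Call a code *strict* if each $\pi_{v,j}=\mathbb P\{v\in R_j\}$ either exceeds $\lambda_j$ or equals 1. Consider first a strict code, and let $\mu_j$ be the law of $R_j$. Observations are subsets of $[N]$, which can be encoded as real numbers.

Under hypothesis $v$, the inliers of sample $j$ have law $\mu_j(\cdot\mid v\in R_j)$. Independently, draw $W_j\sim\mathrm{Bin}(n_j,\pi_{v,j})$. By strictness, $W_j\ge\ell_j$ with probability tending to 1. On this event, take as outliers $W_j-\ell_j$ further draws from the inlier law and $n_j-W_j$ draws from $\mu_j(\cdot\mid v\notin R_j)$. Otherwise take any fixed outliers. Finally, shuffle each sample uniformly.

For every $v$, the law of the data is within $o(1)$ of $\bigotimes_j\mu_j^{\otimes n_j}$ in total variation. A list of $L$ points misses at least one of any $N$ disjoint intervals. This proves:

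$(\star)$ *For a strict code and disjoint intervals $J_1,\dots,J_N$, every $L$-list estimator has a label $v$ such that, under hypothesis $v$, it misses $J_v$ with probability at least $1/N-o(1)$.*

Now take any code with confusion $q<1$, the case $q=1$ being trivial, and fix $q'\in(q,1)$. Replacing each $R_j$ by $[N]$ with a small probability makes the code strict, with confusion at most $q'$. Let $H_0$ be the smallest label common to all arguments, or 0 if there is none. This kernel is symmetric. Under hypothesis $v$, we have $1\le H_0\le v$ and $\mathbb P\{H_0\ne v\}\le q'$.

*Known variance.* Take $H=H_0$ and $\sigma=L\sqrt{q'}$. Then $\mathbb E(H-v)^2\le\sigma^2$, so the variance is at most $\sigma^2$ and the mean $\theta_v$ is within $\sigma$ of $v$. The intervals $[\theta_v-C\sigma,\theta_v+C\sigma]$ are disjoint whenever $C<1/(2\sigma)-1$.

*Unknown variance.* Take $H=z^{H_0}$ with $z>1$, and $\sigma_v=\sqrt{q'}\,z^v$. Then $\mathbb E(H-z^v)^2\le\sigma_v^2$, so
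$$[\theta_v-C\sigma_v,\theta_v+C\sigma_v]\subset z^v\big[1-(C+1)\sqrt{q'},\ 1+(C+1)\sqrt{q'}\big].$$
If $C<1/\sqrt{q'}-1$, these intervals are disjoint for large $z$.

In both cases, apply $(\star)$ and let $q'\downarrow q$. ∎

### A.2 Proofs of Lemma 1 and Proposition 1

In Lemma 1, the numbers in the interval have consecutive ranks $s+1,\dots,s+c$, with $c>M/(k+1)$. The open interval $(s,s+c)\subset(0,M)$ contains some $iM/(k+1)$ with $1\le i\le k$. Its ceiling is one of these ranks. ∎

For Proposition 1, assume by symmetry that $\kappa_L=\kappa_X\kappa_Y$, with $\kappa_X=1-ak/N>0$ and $\kappa_Y=1-b/(k+1)>0$. Let $I=[\theta-r,\theta+r]$. Call an inlier row *bad* if at least a fraction $\kappa_Y$ of its entries in inlier columns lie outside $I$.

Any other inlier row has more than $\ell_Y(1-\kappa_Y)\ge m/(k+1)$ entries in $I$. By Lemma 1, it contributes a point of $I$ to the pool.

If $\hat q(r)<\kappa_L$, less than a fraction $\kappa_X$ of the inlier rows are bad. The pool of $nk$ values then has more than $\ell_X(1-\kappa_X)\ge nk/N$ points in $I$, and Lemma 1 applies again. Thus
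$$\mathbb P\big\{\mathrm{dist}(\theta,\hat{\mathcal L}_{\rm QoQ})>r\big\}\le\mathbb P\{\hat q(r)\ge\kappa_L\}.\tag{4}$$
By Lemma 3, this is at most $(r_0/r)^{2\kappa_L\ell}$, where $r_0=\sigma\sqrt{e/\kappa_L}$. The first claim follows. If $\kappa_L\ell\ge1$, integrating $\min(1,r_0^2/r^2)$ gives the second. ∎

### A.3 Proof of Theorem 1

The upper bound follows from (4) and the second inequality of Lemma 3.

The first product in the definition of $\kappa_L$ is positive exactly when $k\ge\lfloor b\rfloor$ and $ak<N$. Such a $k$ exists exactly when $L\ge\lfloor a\lfloor b\rfloor\rfloor$. The second product is symmetric, so (1) follows from the two bounds of the theorem.

By Lemma 5, it remains to build a code of size $N$ with confusion at most $4N^4\kappa_L$. Say that a random set has *rate* $x$ if it contains each label with probability at least $x$. Call *corners* the points $(k/N,1/(k+1))$ and $(1/(k+1),k/N)$, for $1\le k\le L$. Then
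$$\lambda_X\lambda_Y\kappa_L=\max_{\text{corners }(c,c')}(\lambda_X-c)_+(\lambda_Y-c')_+ .\tag{5}$$
A point $(x,y)\in[0,1]^2$ is *packable* if no corner satisfies both $c<x$ and $c'<y$. Decreasing a coordinate preserves this property.

**Step 1: exact packings.** *If $(x,y)$ is packable, there are independent random sets $R^X,R^Y$ of rates $x,y$ with $|R^X\cap R^Y|\le1$.*

If $xy=0$, use $\emptyset$ and $[N]$. Otherwise let $u=\lceil Nx\rceil$ and $w=\lceil Ny\rceil$. If $u\ge2$, the corner $((u-1)/N,1/u)$ forces $y\le1/u$, and this is trivial for $u=1$. By symmetry,
$$y\lceil Nx\rceil\le1,\qquad x\lceil Ny\rceil\le1.\tag{6}$$

If $uw\ge N$, place the labels in distinct cells of an array with $w$ rows and $u$ columns. Let $R^X$ be the labels of a uniform row and $R^Y$ those of a uniform column. Their rates are $1/w\ge x$ and $1/u\ge y$.

If $uw\le N$, identify the labels with $\mathbb Z_N$. Let $R^X$ and $R^Y$ be uniform translates of $\{0,1,\dots,u-1\}$ and $\{0,u,\dots,(w-1)u\}$. Their rates are $u/N\ge x$ and $w/N\ge y$. They share at most one label, because the numbers $i+uj$, with $0\le i<u$ and $0\le j<w$, are distinct modulo $N$.

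**Step 2: simultaneous packings.** Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $N$. It contains the coordinates of all corners, and its elements are at least $N^{-2}$ apart. Take consecutive elements $x_0<\lambda_X\le x_1$ and $y_0<\lambda_Y\le y_1$ of $\mathcal F$.

*There are independent random sets $R^X_0,R^X_1,R^Y_0,R^Y_1$, of rates $x_0,x_1,y_0,y_1$, such that $|R^X_i\cap R^Y_j|\le1$ whenever $(x_i,y_j)$ is packable.*

If none of the four points is packable, take all sets equal to $[N]$. If the packable points have a largest element $(x_{i^*},y_{j^*})$, use the two laws of Step 1 for $i\le i^*$ and $j\le j^*$, and use $[N]$ for the other indices.

In the remaining case, $(x_1,y_1)$ is the only point that is not packable. Some corner then has $c\le x_0$ and $c'\le y_0$. Both are equalities, since $(x_0,y_1)$ and $(x_1,y_0)$ are packable. By symmetry, assume that $(x_0,y_0)=(k/N,1/(k+1))$.

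Put $w=\lceil Ny_1\rceil$ and $g=\lceil N/(k+1)\rceil$. Applying (6) at $(x_0,y_1)$ and at $(x_1,y_0)$ gives $kw\le N$ and $gx_1\le1$. Hence $gk\le N\le g(k+1)$, and we can cut $\mathbb Z_N$ into $g$ arcs of $k$ or $k+1$ labels. Number the labels of each arc $1,2,\dots$ in cyclic order, and define:

- $R_0^X$, a uniform translate of $\{0,\dots,k-1\}$, of rate $x_0$;
- $R_1^X$, one of the $g$ arcs chosen uniformly, of rate $1/g\ge x_1$;
- $R_0^Y$, the labels carrying a number chosen uniformly in $[k+1]$, of rate $y_0$;
- $R_1^Y$, a uniform translate of $\{0,k,\dots,(w-1)k\}$, of rate $w/N\ge y_1$.

We have $|R_1^X\cap R_0^Y|\le1$ by construction, and $|R_0^X\cap R_1^Y|\le1$ as in Step 1. The distance between two labels with the same number, in either direction around the cycle, is a nonempty sum of arc lengths. It is at least $k$, so $|R_0^X\cap R_0^Y|\le1$.

**Step 3: interpolation.** Write $\lambda_X=s_0x_0+s_1x_1$ and $\lambda_Y=t_0y_0+t_1y_1$ as convex combinations. Independently, let $R^X=R_i^X$ with probability $s_i$, and $R^Y=R^Y_j$ with probability $t_j$. This is a code, and
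$$\mathbb P\{|R^X\cap R^Y|\ge2\}\le\sum_{(x_i,y_j)\text{ not packable}}s_it_j .$$
If $(x_i,y_j)$ is not packable, take a corner with $c<x_i$ and $c'<y_j$. Then $c\le x_0$ and $x_i-c\ge N^{-2}$, so $\lambda_X-c\ge s_i/N^2$. Likewise $\lambda_Y-c'\ge t_j/N^2$.

By (5), each of the at most four terms is bounded by $N^4\lambda_X\lambda_Y\kappa_L$. Since $\mathbb P\{v\in R^X\cap R^Y\}\ge\lambda_X\lambda_Y$, the confusion is at most $4N^4\kappa_L$. ∎

### A.4 Proof of Theorem 2

**The list size.** Deleting labels preserves zero confusion, so Lemma 5 gives $\mathcal E_L=\infty$ for $L<\nu$.

Let $L\ge\nu$. The laws of codes of size $N$ form a compact set, on which $\mathbb P\{|R|\ge2\}$ is continuous and positive. Let $\eta>0$ be its minimum, and set $\omega=\eta/N^2$ and $d=\sum_jd_j$.

Take any $N$ boxes, with sides $S_{v,j}$. For independent uniform indices $i_j$, the sets $R_j=\{v:i_j\in S_{v,j}\}$ form a code. By the union bound, two labels $v\ne v'$ satisfy $\mathbb P\{v,v'\in R\}\ge\omega$. Hence $|S_{v,j}\cap S_{v',j}|\ge\omega n_j$ for every $j$.

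Once $\omega n_j\ge2d_j$ for all $j$, these two boxes share at least a fraction $(\omega/2)^d$ of all tuples, and so of their own tuples. Each shared entry lies outside at least one of any two disjoint intervals. The two boxes therefore cannot $\tau$-support disjoint intervals for $\tau=(\omega/2)^d/2$. Lemma 4 gives $\mathcal E_L^{\rm ad}<\infty$.

**Graphs.** Suppose that $\bar\chi_f(G)\le x$, and let $K_1,\dots,K_p$ be independent random cliques witnessing this. If the words $c^1,\dots,c^N$ form an independent set of $G^{\boxtimes p}$, then $R_j=\{v:c^v_j\in K_j\}$ defines a code with zero confusion.

Conversely, take a code with zero confusion. Define $G$ on $[N]\times[p]$ by joining distinct vertices $(v,j)$ and $(v',j')$ when $j\ne j'$ or $\mathbb P\{v,v'\in R_j\}>0$. The random clique $\bigcup_jR_j\times\{j\}$ shows that $\bar\chi_f(G)\le x$. By independence of the $R_j$, any two distinct labels have an index $j$ with $\mathbb P\{v,v'\in R_j\}=0$. The $N$ words $((v,1),\dots,(v,p))$ thus form an independent set of $G^{\boxtimes p}$.

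Finally, taking products of label sets gives $\nu_{p+p'}\ge\nu_p\nu_{p'}$. By Fekete's lemma, $\nu_p^{1/p}$ converges to its supremum, which is $\Gamma(x)$. ∎

**Remark 1.** In a code with zero confusion, some value of $R_p$ with positive probability has at least $N/x$ labels. Restricted to them, $R_1,\dots,R_{p-1}$ have zero confusion. Hence $\nu_p\le\lfloor x\nu_{p-1}\rfloor$.

Let $x=9/4$, so that $\nu_2=4$ and $\nu_3\ge8$. Suppose that a code of size 9 has zero confusion for $p=3$. Let $D_j$ be the graph of pairs of labels that are almost surely not both in $R_j$. The three graphs cover all 36 pairs.

No $D_j$ is bipartite, since five labels with no edge of $D_j$ between them would give $\nu_2\ge5$. On a cycle of length $2r+1$ in $D_j$, the set $R_j$ has at most $r$ labels. So $r\ge4(2r+1)/9$, that is, $r\ge4$. Each $D_j$ therefore contains a 9-cycle, which has no chord because a chord would create a shorter odd cycle. The graphs cover at most 27 pairs, a contradiction. Thus $\nu_3=8$.

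### A.5 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Let $\rho_j=\ell_j/n_j\ge\lambda_j$ and $c_j=(2\rho_j-1)/\rho_j^2$. Two subsets of $[n_j]$ with densities $s,t\ge\rho_j$ have an intersection of density at least
$$s+t-1=st\big[1-(1/s-1)(1/t-1)\big]\ge c_j\,st.\tag{7}$$
We show by induction on $p$ that $\mathrm{vol}(A\cap A')\ge c_1\cdots c_p\,\mathrm{vol}(A)\,\mathrm{vol}(A')$. The case $p=0$ is trivial.

Let $f(i)$ and $f'(i)$ be the volumes of the sections of $A$ and $A'$ at last coordinate $i$. These sections are unions of boxes. By induction, with $\mathbb E$ denoting the average over $i$,
$$\mathrm{vol}(A\cap A')\ge c_1\cdots c_{p-1}\,\mathbb E[ff'].$$
Now $f$ is the average of the indicators of the sections of $A$ along lines in direction $p$. Each such section is empty or has density at least $\rho_p$. The same holds for $f'$. By (7) and bilinearity, $\mathbb E[ff']\ge c_p\,\mathbb Ef\,\mathbb Ef'$, which completes the induction.

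It remains to note that $\prod_jc_j=\beta^{-1}\prod_j(2-1/\rho_j)\ge1/(\beta\Lambda)$. ∎

**The case $L=1$.** If $\boldsymbol\varepsilon=0$, the ordinary U-statistic gives $\mathcal E_1^{\rm ad}=0$. Assume therefore that $\Lambda>1$.

Let $k_j=n_j-\ell_j$, and let $\mathsf T_j$ average an array along axis $j$ after discarding the $k_j$ smallest and $k_j$ largest values on each line. Set $\hat\theta=\mathsf T_1\cdots\mathsf T_pH$. These operators are monotone, odd, and commute with the addition of constants.

For nonnegative values, the retained sum is at most the sum of the $\ell_j$ smallest values, hence at most the sum over inlier indices. So $\mathsf T_j$ is at most $(1-\varepsilon_j)/(1-2\varepsilon_j)$ times the inlier average. For every real $t$, it follows that
$$\hat\theta-\theta+t\le\Lambda U_t,$$
where $U_t$ is the inlier U-statistic with kernel $(H-\theta+t)_+$.

The identity $z_+=(z+|z|)/2$ gives $\mathbb EU_t\le(t+\sqrt{t^2+\sigma^2})/2$. As in Lemma 3, $\mathrm{Var}(U_t)\le\sigma^2/\ell$. Choosing $t=\sigma(2-\Lambda)/(2\sqrt{\Lambda-1})$ yields
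$$\hat\theta-\theta\le\sigma\sqrt{\Lambda-1}+\Lambda(U_t-\mathbb EU_t).$$
The same argument applies to $-H$, and Chebyshev's inequality gives $\mathcal E_1^{\rm ad}\le\sqrt{\Lambda-1}$.

For the lower bound, let $\boldsymbol\varepsilon'=c\boldsymbol\varepsilon$ with $0<c<1$, and define $\Lambda'$ accordingly. Let $R_j$ equal $\{1\}$, $\{2\}$ or $\{1,2\}$ with probabilities $\varepsilon_j'$, $\varepsilon_j'$ and $1-2\varepsilon_j'$. This code is strict. Take $H=\mathbf 1\{1\in R\}-\mathbf 1\{2\in R\}$.

Under hypothesis 1, $H$ is Bernoulli with parameter $1-1/\Lambda'$, and under hypothesis 2 so is $-H$. If $\sigma$ is their common standard deviation, the two means are $\pm\sigma\sqrt{\Lambda'-1}$. Apply $(\star)$ and let $c\uparrow1$.

**Lower bounds in (2) and (3).** Put each label in each $R_j$ independently with probability $\lambda_j$. Given $v\in R$, each other label lies in $R$ with probability $1/V$. The confusion is at most $L/V$, and Lemma 5 applies.

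**Upper bound in (2).** Set $r=\sigma\max(2,16\sqrt{\Lambda/L^3})$ and $D=rL/2$. Call a real number $z$ *plausible* if some box satisfies both of the following conditions:

- at most half of its entries are farther than $r$ from $z$;
- at most a fraction $2\sigma^2/D^2$ of its entries are farther than $D$ from $z$.

By Lemma 3, $\theta$ is plausible with probability tending to 1, uniformly. The estimator returns a maximal set of plausible points with mutual distances greater than $2r$. Every plausible point is within $2r$ of this set, so it suffices to show that the set has at most $L$ elements.

Suppose that $z_1<\dots<z_N$ are plausible with gaps greater than $2r$, and let $B_1,\dots,B_N$ be corresponding boxes. Put $M=\lceil N/4\rceil$. Let $A$ be the union of the first $M$ boxes, and $A'$ that of the last $M$.

The sets $B_v\cap\{|H-z_v|\le r\}$ are disjoint and have volume at least $\beta/2$. Thus $A$ and $A'$ have volume at least $M\beta/2$, and Lemma 2 gives
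$$\mathrm{vol}(A\cap A')\ge\frac{M^2\beta}{4\Lambda}.\tag{8}$$

A label $v$ of the first group and a label $v'$ of the last satisfy $v'-v\ge N-2M+1\ge L/2$. Hence $z_{v'}-z_v>2D$, and every entry of $B_v\cap B_{v'}$ is farther than $D$ from $z_v$ or from $z_{v'}$. Summing the second plausibility condition over the $2M$ boxes,
$$\mathrm{vol}(A\cap A')\le2M\beta\,\frac{2\sigma^2}{D^2}=\frac{16M\beta\sigma^2}{r^2L^2}.$$
Together with (8), this gives
$$r^2\le\frac{64\Lambda\sigma^2}{ML^2}<\frac{256\Lambda\sigma^2}{L^3}\le r^2,$$
a contradiction.

**Upper bound in (3).** Let $\tau=\min(1/2,L/(16\Lambda))$, and suppose that $N$ disjoint intervals are $\tau$-supported. Form two disjoint groups of $M=\lfloor N/2\rfloor\ge L/2$ intervals, and let $A$ and $A'$ be the unions of their boxes. Since $\tau\le1/2$, inequality (8) holds as before.

Every tuple in $A\cap A'$ belongs to one of these $2M$ boxes whose interval does not contain its value. So $\mathrm{vol}(A\cap A')<2M\beta\tau$. It follows that $\tau>M/(8\Lambda)\ge L/(16\Lambda)$, a contradiction. Lemma 4 gives the bound.

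**Arbitrary degrees.** For the upper bounds, split sample $j$ uniformly at random into $d_j$ parts of size $\lfloor n_j/d_j\rfloor$, discarding any remainder. The allocation of the inliers is independent of their values. For any $\varepsilon_j'\in(\varepsilon_j,1/2)$, all parts have outlier proportion at most $\varepsilon'_j$ with probability tending to 1. Apply the results above to the $\sum_jd_j$ parts, and let $\varepsilon_j'\downarrow\varepsilon_j$.

For the lower bounds, use the same laws and kernels, with $R$ the intersection of all arguments. Sample $j$ then contributes $d_j$ independent copies of $R_j$, which raises its factor in $V$ and $\Lambda$ to the power $d_j$. Statement $(\star)$ is unchanged. ∎
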